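\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{{\bf x}}
\newcommand{\Y}{{\bf y}}
\newcommand{\Z}{{\bf z}}
\newcommand{\U}{{\bf u}}
\newcommand{\fma}{\texttt{fma}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\cut}{cut}

\begin{document}

\title{Optimal Matrix-Free Jacobian Accumulation\\ on Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A modular numerical program is a directed acyclic graph of subprograms whose Jacobians are accessible only through tangents and adjoints. We determine how many of these calls are needed to obtain the Jacobian of the whole program when the elemental Jacobians are dense. If all subprograms have the same ratio of adjoint cost to tangent cost, then a greedy elimination rule is exactly optimal. It is optimal among all adaptive algorithms, and for every subprogram simultaneously. On data dependence graphs the optimum is given by two minimum vertex cuts per subprogram, and it is attained by a straight-line program that can be constructed in polynomial time. For arbitrary costs, including adjoints ruled out by limited tape memory, we give a randomized polynomial-time $(2+\varepsilon)$-approximation. The work outside the calls is polynomial in the size of the interfaces and does not grow with the cost of the subprograms.
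\end{abstract}

\section{Introduction} \label{sec:intro}

This paper takes matrix-free Jacobian accumulation from chains to arbitrary directed acyclic graphs (DAGs). For a chain of subprograms with given tangents and adjoints, Naumann \cite{N24} finds the best bracketing by dynamic programming, and lists DAGs as an open direction. A parallel variant is studied in \cite{MN25}. For DAGs, Naumann, Schneidereit, M\"artens and Towara \cite{NSMT23} introduced {\sc Generalized Face Elimination}, which they attack by heuristics and by branch and bound. They report that the latter can take weeks for two steps of Newton's method. All three papers optimize over a prescribed set of elimination rules, so they do not bound the cost of other algorithms.

Closely related work concerns scalar DAGs with explicit partial derivatives. There, {\sc Optimal Jacobian Accumulation} \cite{N08} and {\sc Vertex Elimination} \cite{B25} are NP-complete, and the greedy Markowitz rule \cite{GR91} is only a heuristic. Small cuts have been used to speed up derivative code \cite{CXX12,H97}. They also give lower bounds for vertex elimination \cite{NH08} and a parameterized approximation of it \cite{C26}. The number of matrix-vector products needed to recover a single sparse matrix is the subject of \cite{MR26}.

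We count the cost of the tangents and adjoints, which dominates when the subprograms are expensive relative to their interfaces. Section~\ref{sec:problem} states the problem and derives a lower bound that applies to every algorithm. Section~\ref{sec:prop} shows that a greedy rule attains this bound whenever the ratio of adjoint cost to tangent cost is uniform (Theorem~\ref{the:greedy}). Section~\ref{sec:static} expresses the optimum by vertex cuts and realizes it with calls and {\em fused multiply-add} (\fma) operations alone (Theorem~\ref{the:static}). Section~\ref{sec:mem} treats arbitrary costs and limited memory (Theorem~\ref{the:general}). The results are applied to instances from \cite{N24,NSMT23} in Section~\ref{sec:cs}, and their limits are discussed in Section~\ref{sec:concl}.

Let the primal function $\Y=F(\X):\R^n\to\R^m$ be evaluated as
\begin{equation} \label{eqn:prog}
\Z_0=\X,\qquad \U_j=\sum_{i<j}W_{j,i}\,\Z_i\quad(1\le j\le q+1),\qquad
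\Z_j=F_j(\U_j)\quad(1\le j\le q),
\end{equation}
with $\Y=\U_{q+1}$. The {\em elementals} $F_j:\R^{n_j}\to\R^{m_j}$ are differentiable, and we set $m_0=n$ and $n_{q+1}=m$. The matrices $W_{j,i}$ are known and form the {\em wiring}. They can copy, select and add variables, and they can hold any Jacobians that are available explicitly. For a chain, $W_{j,j-1}=I$ and all other blocks vanish. The vector DAGs of \cite{NSMT23} have one elemental per edge.

An {\em instance} is a tuple $A=(A_1,\ldots,A_q)$ of elemental Jacobians $A_j=F'_j(\U_j)$. These are regarded as dense, that is, $A_j$ may be any matrix in $\R^{m_j\times n_j}$. By the chain rule, the derivative of $\U_j$ with respect to $\Z_i$ is
\begin{equation} \label{eqn:chain}
J_{j,i}(A)=\sum_{s\ge0}\ \sum_{i<k_1<\dots<k_s<j}
W_{j,k_s}A_{k_s}W_{k_s,k_{s-1}}\cdots A_{k_1}W_{k_1,i}\,,
\end{equation}
where the term for $s=0$ is $W_{j,i}$. The Jacobian of $F$ is $F'(A)=J_{q+1,0}(A)$. Substituting $A+\Delta$ and collecting terms by their factors $\Delta_k$ gives
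\begin{equation} \label{eqn:expand}
J_{j,i}(A+\Delta)=\sum_{s\ge0}\ \sum_{i<k_1<\dots<k_s<j}
J_{j,k_s}(A)\,\Delta_{k_s}\,J_{k_s,k_{s-1}}(A)\cdots\Delta_{k_1}\,J_{k_1,i}(A)\,.
\end{equation}

Algorithmic differentiation \cite{GW08} provides two kinds of {\em calls}. A {\em tangent} returns $A_jv$ for a column vector $v$ at cost $\dot c_j>0$. An {\em adjoint} returns $\varphi A_j$ for a row vector $\varphi$ at cost $\bar c_j>0$. The vectors $v$ and $\varphi$ are the {\em seeds}. An evaluation in vector mode counts as one call per seed. In \cite{N24} both costs equal the number $|E_j|$ of edges in the internal DAG of $F_j$.

The {\em input width} and the {\em output width} of $F_j$ are
\begin{equation} \label{eqn:width}
\alpha_j=\max_A\ \rank J_{j,0}(A)\,,\qquad \beta_j=\max_A\ \rank J_{q+1,j}(A)\,.
\end{equation}
We shall use repeatedly that a matrix with polynomial entries attains its maximum rank almost everywhere, because a nonzero minor vanishes only on a null set. If $\alpha_j=0$ or $\beta_j=0$, then $F'$ does not depend on $A_j$ by Equation~(\ref{eqn:expand}). We assume that such elementals have been removed from the given program.

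\section{\sc Matrix-Free Jacobian Accumulation} \label{sec:problem}

An {\em algorithm} knows the wiring, accesses $A$ through calls only, and always returns $F'(A)$. It may be adaptive and randomized. It may use both modes for the same elemental, and it may compute its seeds and its result in any way. Its {\em call cost} is the sum of the costs of its calls. The {\sc Matrix-Free Jacobian Accumulation} problem is the following.

\begin{quote}
Given the wiring and the costs $\dot c_j,\bar c_j$, find an algorithm whose (expected) call cost on the worst instance is minimal.
\end{quote}

We first describe what every algorithm must have learned when it stops. Let $B\subseteq\{1,\ldots,q\}$ be a set of elementals, to be thought of as those treated in adjoint mode. Put $B^-=B\cup\{0\}$ and $B^+=\{1,\ldots,q+1\}\setminus B$. A pair $(i,j)$ is {\em crossing} if
\[
i\in B^-,\qquad j\in B^+,\qquad i<j,\qquad (i,j)\ne(0,q+1)\,.
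\]
A {\em $B$-certificate} for $A$ consists of subspaces $N_i\subseteq\R^{m_i}$ for $i\in B^-$ and $T_j\subseteq\R^{n_j}$ for $j\in B^+$, with $N_0=\R^n$ and $T_{q+1}=\{0\}$, such that
\begin{equation} \label{eqn:cert}
J_{j,i}(A)\,N_i\subseteq T_j\qquad\text{for all crossing pairs }(i,j)\,.
\end{equation}
Its {\em cost} is
\[
\sum_{j\notin B}\dot c_j\dim T_j+\sum_{i\in B}\bar c_i\codim N_i\,.
\]
Here and below, $j\notin B$ refers to $1\le j\le q$.

\begin{lemma} \label{lem:cert}
Consider a run of an algorithm on $A$. For $1\le j\le q$, let $T_j$ be the span of the tangent seeds of $F_j$, and let $N_j$ be the common kernel of its adjoint seeds. Then these subspaces form a $B$-certificate for some $B$.
\end{lemma}

\begin{proof}
Set $N_0=\R^n$ and $T_{q+1}=\{0\}$. Define a directed graph on $\{0,\ldots,q+1\}$ with an arc $i\to j$ whenever $i<j$, $(i,j)\neq(0,q+1)$ and $J_{j,i}(A)N_i\not\subseteq T_j$. If $q+1$ is not reachable from $0$, then the set $B$ of reachable elementals satisfies Equation~(\ref{eqn:cert}).

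Suppose that there is a path $0=k_0\to k_1\to\dots\to k_{s+1}=q+1$. Necessarily $s\ge1$. For $0\le l\le s$ choose $v_l\in N_{k_l}$ and a row vector $\varphi_{l+1}$ that vanishes on $T_{k_{l+1}}$, such that
\[
\varphi_{l+1}\,J_{k_{l+1},k_l}(A)\,v_l=1\,.
\]
Let $\Delta_{k_l}=\tau_l\,v_l\varphi_l$ for $1\le l\le s$, where the $\tau_l$ are real parameters, and let all other $\Delta_k$ vanish. Every call of the run has the same answer on $A+\Delta$ as on $A$. With the same random choices the algorithm therefore returns the same matrix, so $F'(A+\Delta)$ does not depend on the $\tau_l$. But by Equation~(\ref{eqn:expand}), the coefficient of $\tau_1\cdots\tau_s$ in $\varphi_{s+1}F'(A+\Delta)v_0$ equals one. This is a contradiction.
\end{proof}

\begin{corollary} \label{cor:lower}
For almost every instance, every run of every algorithm evaluates, for each $j$, at least $\alpha_j$ tangents or at least $\beta_j$ adjoints of $F_j$.
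\end{corollary}

\begin{proof}
Almost every $A$ attains all maxima in Equation~(\ref{eqn:width}). Take $B$ from Lemma~\ref{lem:cert}. If $j\notin B$, then the pair $(0,j)$ gives $\dim T_j\ge\alpha_j$. If $j\in B$, then the pair $(j,q+1)$ gives $\codim N_j\ge\beta_j$.
\end{proof}

Permitting occasional errors does not avoid the need for a certificate. Let $A$ have independent standard normal entries. Given the random choices and the answers, $A$ has a nondegenerate normal distribution on the affine space of instances consistent with these answers. If the seeds form no certificate, then the proof of Lemma~\ref{lem:cert} shows that $F'$ is a nonconstant polynomial on this space. The result is then wrong with probability one.

\section{\sc Proportional-Cost Matrix-Free Jacobian Accumulation} \label{sec:prop}

In this special case $\bar c_j=\lambda\,\dot c_j$ for all $j$, with a common factor $\lambda>0$. The costs $\dot c_j$ remain arbitrary. The cost model of \cite{N24} has $\lambda=1$, and the Newton example of \cite{NSMT23} has $\lambda=2$.

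By Corollary~\ref{cor:lower}, the calls to $F_j$ cost at least $\dot c_j\min\{\alpha_j,\lambda\beta_j\}$. This amount would suffice if all other elemental Jacobians were known. Since they are not, the bounds appear to conflict. The best tangent seeds of an elemental depend on its predecessors, and the best adjoint seeds of these predecessors depend on that elemental. We show that a suitable order always resolves the conflict.

Let $W_{k,*}$ be the block row $(W_{k,i})_{i<k}$ and let $W_{*,k}$ be the block column $(W_{j,k})_{j>k}$. Put
\[
\dot r_k=\rank W_{k,*}\,,\qquad \bar r_k=\rank W_{*,k}\,.
\]
To {\em eliminate} $F_k$, remove it from the program and set
\begin{equation} \label{eqn:elim}
W_{j,i}:=W_{j,i}+W_{j,k}\,A_k\,W_{k,i}\qquad\text{for all remaining }i<k<j\,.
\end{equation}
By Equation~(\ref{eqn:chain}), this preserves $J_{j,i}$ for all remaining $i<j$, whatever the remaining elemental Jacobians are. After $q$ eliminations, $W_{q+1,0}=F'$.

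The update requires only $W_{*,k}A_kW_{k,*}$. This product can be obtained from $\dot r_k$ tangents, seeded with a basis of the column space of $W_{k,*}$. It can also be obtained from $\bar r_k$ adjoints, seeded with a basis of the row space of $W_{*,k}$.

\paragraph{Minimum rank rule.}
While elementals remain, choose $k$ that minimizes $\min\{\dot r_k,\lambda\bar r_k\}$ for the current wiring, and eliminate $F_k$ in the cheaper mode. Break ties arbitrarily.

\begin{theorem} \label{the:greedy}
Let $\bar c_j=\lambda\dot c_j$ for all $j$. On every instance and for every $j$, the minimum rank rule spends at most $\dot c_j\min\{\alpha_j,\lambda\beta_j\}$ on calls to $F_j$. On almost every instance, no algorithm spends less on any $F_j$. In particular, the optimal call cost is
\begin{equation} \label{eqn:opt}
\sum_{j=1}^q\dot c_j\,\min\{\alpha_j,\lambda\beta_j\}\,.
\end{equation}
\end{theorem}

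The proof rests on the fact that a small width anywhere in the program forces a small rank somewhere in the wiring. This is an elementary relative of the max-flow min-cut theorem for linear networks \cite{ADT11}.

\begin{lemma} \label{lem:local}
Consider any program of the form (\ref{eqn:prog}) and an integer $r$. If $\dot r_k\ge r$ for all elementals, then $\alpha_k\ge r$ for all elementals. If $\bar r_k\ge r$ for all elementals, then $\beta_k\ge r$ for all elementals.
\end{lemma}

\begin{proof}
We may assume $r\ge1$. For matrices $Z_i\in\R^{m_i\times r}$, $0\le i\le q$, put $U_k=\sum_{i<k}W_{k,i}Z_i$. Since $\dot r_k\ge r$, the matrix $U_k$ has rank $r$ for almost all choices of the $Z_i$. Fix a choice for which this holds for all $1\le k\le q$. Each $U_k$ has a left inverse, so there is an instance $A$ with $A_kU_k=Z_k$ for all $k$. The recurrence
\[
J_{k,0}(A)=W_{k,0}+\sum_{0<i<k}W_{k,i}\,A_i\,J_{i,0}(A)
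\]
gives $J_{k,0}(A)Z_0=U_k$ by induction on $k$. Hence $\alpha_k\ge r$. The second statement follows by transposing all matrices and reversing the order of the indices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:greedy}]
Consider the step that eliminates $F_k$, and let $\rho=\min\{\dot r_k,\lambda\bar r_k\}$. The step costs $\dot c_k\rho$, and no other step calls $F_k$.

By the choice of $k$, every remaining elemental $F_l$ satisfies $\dot r_l\ge\lceil\rho\rceil$ and $\bar r_l\ge\lceil\rho/\lambda\rceil$. By Lemma~\ref{lem:local}, the widths $\alpha'_k,\beta'_k$ of $F_k$ in the current program satisfy $\rho\le\min\{\alpha'_k,\lambda\beta'_k\}$. The matrices $J_{k,0}$ and $J_{q+1,k}$ of the current program are those of the original program with the eliminated Jacobians held fixed. Thus $\alpha'_k\le\alpha_k$ and $\beta'_k\le\beta_k$, which proves the upper bound. The lower bound is Corollary~\ref{cor:lower}.
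\end{proof}

The rule never looks at the individual costs $\dot c_j$. One elimination order is optimal for all of them, so only the ratio $\lambda$ has to be estimated.

\paragraph{Example.}
For a chain, $\alpha_j=\min\{m_0,\ldots,m_{j-1}\}$ and $\beta_j=\min\{m_j,\ldots,m_q\}$. In the cost model of \cite{N24} the optimal call cost is therefore $\min\{m_0,\ldots,m_q\}\cdot\sum_j|E_j|$.

\section{\sc Static Matrix-Free Jacobian Accumulation} \label{sec:static}

The minimum rank rule computes ranks at run time. The static version of the problem asks for a fixed sequence of calls and \fma\ operations that depends only on the data dependences. We show that this restriction does not increase the call cost. As before, $\bar c_j=\lambda\dot c_j$.

The {\em interface DAG} has one vertex for each scalar variable that is visible outside the elementals. The inputs and outputs form vertex sets $X$ and $Y$. Each $F_j$ has a nonempty set $I_j$ of arguments and a nonempty set $O_j$ of results. It contributes all edges in $I_j\times O_j$, labeled with the entries of $A_j$. We call these edges {\em hidden}. There may also be {\em explicit} edges, whose labels are known at run time. Parallel edges are allowed, and the sets of different elementals may overlap. Let $h$ be the total number of edges. It does not depend on the internal DAGs of the elementals.

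The graph is acyclic and each $I_j\times O_j$ is complete. We can therefore number the elementals so that a path from $O_i$ to $I_j$ exists only if $i<j$. Paths of length zero are included throughout.

The {\em path sum} from one vertex to another is the sum, over all paths between them, of the products of the labels. The Jacobian $F'$ is the matrix of path sums from $X$ to $Y$ \cite{GW08}. This is the setting of Equation~(\ref{eqn:chain}), where $W_{j,i}$ holds the sums over explicit paths from $O_i$ to $I_j$, with $O_0=X$ and $I_{q+1}=Y$.

Let $\cut(S,S')$ be the minimum size of a vertex set that meets every path from $S$ to $S'$. The set may contain vertices of $S$ and $S'$. The following fact is well known.

\begin{lemma} \label{lem:menger}
In a labeled DAG, the matrix of path sums from $S$ to $S'$ has rank at most $\cut(S,S')$. Equality holds for almost all labels.
\end{lemma}

\begin{proof}
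Splitting each path at its first vertex in a minimum cut factors the matrix through that cut. Conversely, Menger's theorem gives $\cut(S,S')$ vertex-disjoint paths. Label their edges with one and all other edges with zero. The matrix then contains a permutation matrix of that order.
\end{proof}

Put
\[
a_j=\cut(X,I_j)\,,\qquad b_j=\cut(O_j,Y)\,.
\]
By Lemma~\ref{lem:menger} we have $\alpha_j\le a_j$ and $\beta_j\le b_j$. Equality holds for almost all labels of the explicit edges, and in particular if there are no such edges. The optimum (\ref{eqn:opt}) is then obtained from $2q$ maximum flows.

\paragraph{Minimum cut rule.}
Let $S$ be the union of $X$ and the result sets of the remaining elementals. Let $S'$ be the union of $Y$ and their argument sets. For each remaining $F_k$, compute
\begin{itemize}
\item a smallest vertex set $C_k$ that meets all explicit paths from $S$ to $I_k$, and
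\item a smallest vertex set $D_k$ that meets all explicit paths from $O_k$ to $S'$.
\end{itemize}
Choose $k$ that minimizes $\min\{|C_k|,\lambda|D_k|\}$, and proceed as follows.
\begin{itemize}
\item If $|C_k|\le\lambda|D_k|$, let $P\in\R^{n_k\times|C_k|}$ hold the sums over those explicit paths from $C_k$ to $I_k$ that meet $C_k$ only in their first vertex. Evaluate $A_kP$ in vector tangent mode. Replace the hidden edges of $F_k$ by explicit edges $C_k\times O_k$, labeled with $A_kP$.
\item Otherwise, let $Q\in\R^{|D_k|\times m_k}$ hold the sums over those explicit paths from $O_k$ to $D_k$ that meet $D_k$ only in their last vertex. Evaluate $QA_k$ in vector adjoint mode. Replace the hidden edges of $F_k$ by explicit edges $I_k\times D_k$, labeled with $QA_k$.
\end{itemize}
Repeat until no elemental remains. Then compute the path sums from $X$ to $Y$ by $\min\{n,m\}$ forward or reverse sweeps.

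\begin{theorem} \label{the:static}
From the unlabeled interface DAG and $\lambda$, the minimum cut rule constructs in deterministic polynomial time a straight-line program that computes $F'$ for all labels. The program evaluates each $F_j$ once, in vector mode, at a cost of at most $\dot c_j\min\{a_j,\lambda b_j\}$. If it uses $\sigma$ seeds in total, then its remaining work consists of at most $(\sigma+\min\{n,m\})\,h$ \fma\ operations.
\end{theorem}

\begin{proof}
The choices depend only on the graph and require $O(q^2)$ maximum flows. We analyze a tangent step that eliminates $F_k$. Adjoint steps are symmetric under reversal of all edges.

\paragraph{Path sums are preserved.}
By minimality, every $c\in C_k$ has a path to $I_k$. Every new edge therefore runs parallel to an old path, so the graph stays acyclic and the numbering stays valid. By acyclicity and completeness of the two bipartite graphs, an old path contains at most one hidden edge of $F_k$, and a new path contains at most one new edge.

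Consider an old path that starts in $S$ and uses a hidden edge $(u,w)$ of $F_k$. Its maximal explicit subpath ending in $u$ begins at the start of the path or at the head of a hidden edge. In both cases it begins in $S$, so it meets $C_k$. Let $c$ be its last vertex in $C_k$, and replace the part from $c$ to $w$ by the new edge $(c,w)$. The parts that are replaced by $(c,w)$ have total weight $\sum_u(A_k)_{w,u}P_{u,c}$, which is the label of this edge. Hence all path sums starting in $S$ are preserved. This includes those from $X$ to $Y$, from $X$ to $I_j$ and from $O_j$ to $Y$ for every remaining $j$.

\paragraph{The cuts $a_j$ and $b_j$ do not grow.}
By Menger's theorem there are $|C_k|$ vertex-disjoint explicit paths from $S$ to $I_k$. Each contains exactly one vertex of $C_k$. Labeling their edges with one and all others with zero gives $P$ full column rank. Thus $P$ has full column rank for almost all explicit labels, and then $A_kP$ ranges over all of $\R^{m_k\times|C_k|}$ as $A_k$ varies.

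Consequently, almost every labeling of the new graph arises from a labeling of the old graph. For such a labeling, the matrix of path sums from $X$ to $I_j$ has rank at most the old value of $a_j$. By Lemma~\ref{lem:menger}, the new value of $a_j$ is no larger. The same argument applies to $b_j$.

\paragraph{Call cost.}
Apply Lemma~\ref{lem:menger} to the explicit edges of the graph before the step. It yields explicit labels for which $\dot r_l=|C_l|$ and $\bar r_l=|D_l|$ for all remaining $l$. Apply Lemma~\ref{lem:local} to the wiring given by these labels. As in the proof of Theorem~\ref{the:greedy}, we obtain
\[
\min\{|C_k|,\lambda|D_k|\}\le\min\{\alpha_k,\lambda\beta_k\}\le\min\{a_k,\lambda b_k\}\,,
\]
where widths and cuts refer to the current graph. The right-hand side is at most its value in the original graph.

\paragraph{Remaining work.}
Since $|C_k|\le|I_k|$, the number of edges never exceeds $h$. A column of $P$ is obtained by one forward sweep over the explicit edges that do not enter $C_k$. This takes at most $h$ \fma\ operations, as does each of the final sweeps.
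\end{proof}

Suppose that every call costs at least $(1+\min\{n,m\})\,h/\varepsilon$ \fma\ operations. Then the remaining work is at most $\varepsilon$ times the call cost. For almost all labels, the {\em total} cost of the program is thus within a factor $1+\varepsilon$ of that of any algorithm. This includes the best generalized face elimination sequence.

\paragraph{Example.}
Let $d>3$, and consider the following program with inputs ${\bf p}\in\R^2$ and ${\bf w}\in\R^d$.
\begin{center}
\begin{tabular}{|l|c|c|c|l|}
\hline
Elemental & $a_j$ & $b_j$ & Step & Calls for $\lambda=1$ \\
\hline
$\Z_1=F_1({\bf p})\in\R^d$ & $2$ & $d$ & 2 & 2 tangents \\
$\Z_2=F_2(\Z_1,{\bf w})\in\R$ & $d+2$ & $1$ & 1 & 1 adjoint \\
$\Z_3=F_3(\Z_1,\Z_2)\in\R^d$ & $3$ & $d$ & 3 & 3 tangents \\
$\Y=F_4(\Z_3,{\bf w})\in\R^d$ & $d+2$ & $d$ & 4 & $d$ adjoints \\
\hline
\end{tabular}
\end{center}
The cut $C_3$ consists of ${\bf p}$ and $\Z_2$. It becomes available only after $F_1$ has been eliminated. Homogeneous tangent mode, homogeneous adjoint mode and preaccumulation each call $F_3$ at least $d$ times.

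\section{\sc Limited-Memory Matrix-Free Jacobian Accumulation} \label{sec:mem}

As in \cite{NSMT23}, we assume that the arguments of all elementals are stored and that tapes are recorded one at a time. (In \cite{N24}, the tapes of an adjoint subchain are held together.) If each tape fits into the available memory $\overline M$, then the preceding results apply unchanged. An elemental with $|E_j|>\overline M$, however, has no adjoint, or has only a more expensive one based on checkpointing.

We therefore allow arbitrary costs $\dot c_j,\bar c_j\in\{1,2,\ldots\}\cup\{\infty\}$, where $\infty$ forbids a mode. Each elemental has at least one finite cost. Any cost of recording a tape again is understood to be part of $\bar c_j$.

\paragraph{Example.}
Corollary~\ref{cor:lower} can now be far from tight. Let $F_1,\ldots,F_d:\R^d\to\R^d$ all read $\X\in\R^d$. Let $F_{d+1}:\R^{d^2}\to\R$ read their results and produce $\Y$. Set $\bar c_{d+1}=\infty$ and all other costs to one. Since $\beta_1=\dots=\beta_d=1$ and $\alpha_{d+1}=d$, the corollary gives the bound $2d$. Now consider a certificate with $d+1\notin B$. Each $i\le d$ outside $B$ has $\dim T_i=d$. Moreover, $T_{d+1}$ contains the direct sum of the $N_i$ for $i\in B$, and $\dim N_i+\codim N_i=d$. The cost is therefore at least $d^2$.

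\medskip
The full certificate does capture the optimum, up to a factor of two. Call $B$ {\em admissible} if $\bar c_i<\infty$ for all $i\in B$ and $\dot c_j<\infty$ for all $j\notin B$. For admissible $B$, let $\kappa_A(B)$ be the minimum cost of a $B$-certificate for $A$. The {\em trivial} certificate, with $T_j=\R^{n_j}$ for $j\notin B$ and $N_i=\{0\}$ for $i\in B$, shows that it is finite. Put
\[
\kappa(B)=\max_A\ \kappa_A(B)\,,\qquad \kappa^*=\min_{B\text{ admissible}}\kappa(B)\,.
\]

\begin{theorem} \label{the:general}
Let the costs be arbitrary.
\begin{itemize}
\item[(a)] On almost every instance, every run of every algorithm has call cost at least $\kappa^*$.
\item[(b)] Given an admissible $B$, a randomized algorithm always returns $F'(A)$ and has expected call cost at most $2\kappa_A(B)$. It performs polynomially many arithmetic operations outside the calls.
\item[(c)] Let the wiring be rational. Without any calls, an admissible $B$ with $\kappa(B)\le(1+\varepsilon)\kappa^*$ can be found with probability at least $1-\delta$. The time is polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$.
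\end{itemize}
\end{theorem}

Together, the three parts give a $(2+\varepsilon)$-approximation for every $\varepsilon>0$. Parts (a) and (c) need a formula for $\kappa_A(B)$. We use the following theorem on noncommutative rank, which combines results of \cite{FR04}, \cite{IQS17} and \cite{DM17}. Let $\mathcal M$ be a linear space of real $p\times p'$ matrices and let $d\ge\max\{p,p'\}$. Then
\begin{equation} \label{eqn:nc}
\max\{\rank K: K\in\mathcal M\otimes\R^{d\times d}\}
=d\cdot\min_U\,(\codim U+\dim\mathcal MU)\,.
\end{equation}
Here $U$ ranges over the subspaces of $\R^{p'}$, and $\mathcal MU$ is the span of the images of $U$ under the matrices in $\mathcal M$. The encoding of weights by block sizes in the next lemma is a standard device for quiver representations, as is the use of sums and intersections in part (c); see \cite{DM17,IOS24}.

Fix an admissible $B$. Let $\bar c_0=\dot c_{q+1}$ exceed the cost of the trivial certificate by one, and put
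\[
d=\sum_{j\in B^+}\dot c_jn_j+\sum_{i\in B^-}\bar c_im_i\,.
\]
Let $K(A,\Xi)$ have block rows indexed by $B^+$ and block columns indexed by $B^-$. For a crossing pair $(i,j)$, its block in position $(j,i)$ is $J_{j,i}(A)\otimes\Xi_{j,i}$, where $\Xi_{j,i}\in\R^{d\dot c_j\times d\bar c_i}$. All other blocks vanish.

\begin{lemma} \label{lem:rank}
For every instance, $d\cdot\kappa_A(B)=\max_\Xi\rank K(A,\Xi)$. In particular, $\kappa_A(B)=\kappa(B)$ for almost all $A$.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the space of all matrices of the same form with $\Xi_{j,i}\in\R^{\dot c_j\times\bar c_i}$. The matrices $K(A,\Xi)$ make up $\mathcal M\otimes\R^{d\times d}$.

Given a subspace $U$, let the $N_i$, $i\in B^-$, be the smallest subspaces with $U\subseteq\bigoplus_iN_i\otimes\R^{\bar c_i}$. The $\Xi_{j,i}$ vary independently over all matrices of their size. Hence
\[
\mathcal MU=\bigoplus_{j\in B^+}T_j\otimes\R^{\dot c_j},\qquad\text{where}\quad
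T_j=\sum_{i:\ (i,j)\text{ crossing}}J_{j,i}(A)\,N_i\,.
\]
Enlarging $U$ to $\bigoplus_iN_i\otimes\R^{\bar c_i}$ does not change $\mathcal MU$. The minimum in Equation~(\ref{eqn:nc}) is therefore the minimum of
\[
\sum_{j\in B^+}\dot c_j\dim T_j+\sum_{i\in B^-}\bar c_i\codim N_i
\]
over all subspaces that satisfy Equation~(\ref{eqn:cert}), with $N_0$ and $T_{q+1}$ left free. By the choice of $\bar c_0$ and $\dot c_{q+1}$, a minimizer has $N_0=\R^n$ and $T_{q+1}=\{0\}$. So the minimum is $\kappa_A(B)$. The last assertion holds because the entries of $K$ are polynomials in $(A,\Xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:general}]
We treat the three parts in turn.

\paragraph{(a) Lower bound.}
For almost every $A$, all maxima in Equation~(\ref{eqn:width}) are attained and $\kappa_A(B)=\kappa(B)$ for all admissible $B$. Consider a run of finite cost on such an instance, and take its certificate from Lemma~\ref{lem:cert}. We have $\dim T_j\ge\alpha_j\ge1$ for $j\notin B$, and $\codim N_i\ge\beta_i\ge1$ for $i\in B$. The corresponding modes have thus been used, so $B$ is admissible. The run costs at least as much as its certificate, which costs at least $\kappa(B)\ge\kappa^*$.

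\paragraph{(b) Algorithm.}
A cheapest certificate depends on the unknown $A$, so we cannot simply evaluate its seeds. Instead we maintain subspaces $\hat T_j$ for $j\in B^+$ and $\hat N_i$ for $i\in B^-$. Initially $\hat T_j=\{0\}$ and $\hat N_i=\R^{m_i}$. The spaces $\hat T_{q+1}$ and $\hat N_0$ never change.

For $j\notin B$, the tangent seeds used so far span $\hat T_j$. For $i\in B$, the adjoint seeds used so far have common kernel $\hat N_i$. With $\Pi$ denoting orthogonal projection, the matrices
\[
\hat A_j=A_j\,\Pi_{\hat T_j}\quad(j\notin B),\qquad
\hat A_i=(I-\Pi_{\hat N_i})\,A_i\quad(i\in B)
\]
are therefore known. Call a crossing pair $(i,j)$ {\em open} if $J_{j,i}(\hat A)\hat N_i\not\subseteq\hat T_j$.

If no pair is open, return $F'(\hat A)$. Otherwise choose an open pair with $j-i$ minimal. Let
\[
M:\hat N_i\to\R^{n_j}/\hat T_j
\]
be the map induced by $J_{j,i}(\hat A)$, and let $r\ge1$ be its rank. Make one of the following two moves, and repeat.
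\begin{itemize}
\item {\em Tangent move:} use $r$ tangents of $F_j$ to enlarge $\hat T_j$ to $\hat T_j+J_{j,i}(\hat A)\hat N_i$.
\item {\em Adjoint move:} use $r$ adjoints of $F_i$ to shrink $\hat N_i$ to $\ker M$.
\end{itemize}
If $i=0$, make the tangent move. If $j=q+1$, make the adjoint move. Otherwise make the tangent move with probability $\bar c_i/(\dot c_j+\bar c_i)$, and the adjoint move with the complementary probability. This choice follows Pitt's rule for weighted vertex cover \cite{P85}. There are at most $\nu=\sum_{j=1}^q(n_j+m_j)$ moves, and each takes polynomially many arithmetic operations.

\paragraph{(b) Correctness.}
Let $i\in B^-$ and $j\in B^+$ with $i<j$. Suppose that no open pair $(k,k')$ has $k'-k<j-i$. We claim that
\begin{equation} \label{eqn:agree}
\bigl(J_{j,i}(A)-J_{j,i}(\hat A)\bigr)\,\hat N_i\subseteq\hat T_j\,.
\end{equation}
Put $\Delta=A-\hat A$. Then $\Delta_k\hat T_k=\{0\}$ for $k\notin B$, and $\im\Delta_k\subseteq\hat N_k$ for $k\in B$. Expand $J_{j,i}(\hat A+\Delta)$ by Equation~(\ref{eqn:expand}), and apply a term with $s\ge1$ to a vector $v\in\hat N_i$.

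The sequence $i,k_1,\ldots,k_s,j$ starts in $B^-$ and ends in $B^+$. It therefore has consecutive members $k\in B^-$ and $k'\in B^+$. Since $k'-k<j-i$, this pair is crossing and not open. The vector that enters the factor $J_{k',k}(\hat A)$ is $v$ if $k=i$, and lies in $\im\Delta_k$ otherwise. In both cases it lies in $\hat N_k$, so it is mapped into $\hat T_{k'}$. Either $k'=j$, or the next factor $\Delta_{k'}$ annihilates it. This proves the claim.

On termination, Equation~(\ref{eqn:agree}) applies to $(0,q+1)$ and gives $F'(A)=F'(\hat A)$.

\paragraph{(b) Cost.}
Fix a cheapest $B$-certificate $(T,N)$ for $A$. We measure the part of it that has not yet been acquired by
\[
\Phi=\sum_{j\notin B}\dot c_j\dim\bigl((T_j+\hat T_j)/\hat T_j\bigr)
+\sum_{i\in B}\bar c_i\dim\bigl(\hat N_i/(\hat N_i\cap N_i)\bigr)\ \ge 0\,.
\]
Initially $\Phi=\kappa_A(B)$. For the chosen open pair $(i,j)$, put
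\[
\xi=\dim\Bigl(\im M\cap\bigl((T_j+\hat T_j)/\hat T_j\bigr)\Bigr),\qquad
\eta=r-\dim M(\hat N_i\cap N_i)\,.
\]
The tangent move factors out $\im M$, so it lowers $\Phi$ by $\dot c_j\xi$. The adjoint move lowers $\dim\hat N_i$ by $r$ and $\dim(\hat N_i\cap N_i)$ by $r-\eta$, so it lowers $\Phi$ by $\bar c_i\eta$.

By Equation~(\ref{eqn:agree}), the map $M$ is also induced by the true derivative $J_{j,i}(A)$. Equation~(\ref{eqn:cert}) then gives $M(\hat N_i\cap N_i)\subseteq(T_j+\hat T_j)/\hat T_j$, and hence
\[
\xi+\eta\ge r\,.
\]
If $i=0$, then $\eta=0$. If $j=q+1$, then $\xi=0$. In these two cases the move lowers $\Phi$ by at least its cost. In all other cases put $\theta=\dot c_j\bar c_i/(\dot c_j+\bar c_i)$. Given the past, the expected cost of the move is $2\theta r$, and the expected decrease of $\Phi$ is $\theta(\xi+\eta)\ge\theta r$. Summing over the at most $\nu$ moves bounds the expected call cost by $2\kappa_A(B)$.

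\paragraph{(c) Submodularity.}
The admissible sets form an interval in the lattice of subsets of $\{1,\ldots,q\}$. We show that
\begin{equation} \label{eqn:sub}
\kappa(B\cup B')+\kappa(B\cap B')\le\kappa(B)+\kappa(B')\,.
\end{equation}
By Lemma~\ref{lem:rank} we can fix an instance with $\kappa_A=\kappa$. Take a cheapest $B$-certificate $(T,N)$. Extend it by setting $T_j=\R^{n_j}$ for $j\in B$ and $N_j=\{0\}$ for $j\notin B$. The inclusion in Equation~(\ref{eqn:cert}) then holds for all pairs $i<j$ other than $(0,q+1)$. Extend a cheapest $B'$-certificate $(T',N')$ in the same way.

These inclusions are preserved by sums and by intersections. So $(T+T',N+N')$ yields a $(B\cup B')$-certificate, and $(T\cap T',N\cap N')$ yields a $(B\cap B')$-certificate. Each elemental contributes the same amount to the two new certificates as to the two old ones. If it lies in both sets or in neither, this is the dimension formula for sums and intersections. If $j\in B\setminus B'$, it follows from $N_j+N'_j=N_j$ and $T_j\cap T'_j=T'_j$. The case $j\in B'\setminus B$ is symmetric. This proves Equation~(\ref{eqn:sub}).

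\paragraph{(c) Minimization.}
A submodular function can be minimized with polynomially many evaluations \cite{S00}. By Lemma~\ref{lem:rank}, $d\cdot\kappa(B)$ is the maximum rank of $K(A,\Xi)$. This matrix has at most $d^2$ rows and columns, and its entries have degree at most $q+1$. Draw the entries of $A$ and $\Xi$ uniformly from $\{1,\ldots,L\}$. By the Schwartz--Zippel lemma \cite{S80}, the rank is maximal with probability at least $1-(q+1)d^2/L$. A union bound over all evaluations shows that $\kappa$ can be minimized in time polynomial in the input length, $\log(1/\delta)$ and the largest finite cost.

It remains to remove the dependence on the magnitude of the costs. For each of the at most $2q$ finite cost values $\gamma$, replace all costs above $\gamma$ by $\infty$, and round the others up to multiples of $\varepsilon\gamma/\nu$. Discard $\gamma$ if no admissible set remains. In units of $\varepsilon\gamma/\nu$, the finite costs are positive integers of size at most $\lceil\nu/\varepsilon\rceil$, so the rounded problem can be solved within the stated time. Return the set with the smallest rounded value over all $\gamma$, compared in the original units.

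Rounded values are upper bounds on true values. Let $B^*$ attain $\kappa^*$, and let $\gamma$ be the largest of the costs $\bar c_i$, $i\in B^*$, and $\dot c_j$, $j\notin B^*$. Since all widths are positive, $\gamma\le\kappa^*$. For this $\gamma$, the set $B^*$ remains admissible, and rounding adds at most $\varepsilon\gamma$ to the cost of each $B^*$-certificate. The returned set thus satisfies $\kappa(B)\le(1+\varepsilon)\kappa^*$.
\end{proof}

\section{Case Studies} \label{sec:cs}

The following values are obtained by hand from Equation~(\ref{eqn:opt}).

\paragraph{A branching program.}
The outlook of \cite{N24} considers $F_1:\R^2\to\R^4$, whose result is read by $F_2:\R^4\to\R$ and by $F_3:\R^4\to\R^4$. Every call costs 16. The input widths are $2,2,2$ and the output widths are $4,1,4$, so the optimal call cost is $16\cdot(2+1+2)=80$. The solution with $88$ \fma\ operations given there makes exactly these numbers of calls.

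\paragraph{Newton's method.}
The Newton step in \cite{NSMT23} has ten states, ten parameters and $\lambda=2$. Five of its elementals have tangent costs $200$, $200$, $800$, $2{,}000$ and $2{,}000$, and input width 10. The sixth has tangent cost $1{,}000$ and input width 20. All output widths equal 10. These widths are the same in each of $k$ consecutive steps, so the optimal call cost is $72{,}000\,k$.

For $k=1$, branch and bound found a total cost of $74{,}000$ in \cite{NSMT23}, of which $2{,}000$ is due to matrix products. Repeating this solution and multiplying the results costs $74{,}000\,k+2{,}000\,(k-1)$. For every $k$, this is within six percent of the total cost of the best possible algorithm.

\paragraph{Tunnel flow.}
The OpenFOAM chain in \cite{N24} has $\sum_j|E_j|=284{,}888$ and smallest interface 751. The optimal call cost is $213{,}950{,}888$. Here the calls do not dominate. The minimum cut rule ends with a dense product of about $1.8\cdot10^9$ \fma\ operations, so the bracketing of cost $279{,}185{,}368$ from \cite{N24} is preferable. The lower bound still applies. It shows that no algorithm for dense elemental Jacobians can undercut this bracketing by more than 24 percent.

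\section{Conclusion and Outlook} \label{sec:concl}

With proportional costs, the elementals of a DAG do not compete for calls. Each can be called as rarely as if all other elemental Jacobians were known, and a greedy rule achieves this. With arbitrary costs they do compete, and the cheapest certificate determines the optimum up to a factor of two. Three questions are not answered here.

\paragraph{Cost of the Remaining Linear Algebra.}
We bound the work outside the calls, but we do not minimize it. For scalar elementals this task is classical Jacobian accumulation. Our results therefore do not determine the complexity of {\sc Generalized Face Elimination} when matrix products are charged.

\paragraph{The Factor of Two.}
We do not know whether the optimal call cost for arbitrary costs can be computed exactly in polynomial time. Nor do we know the largest possible ratio between this optimum and $\kappa^*$.

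\paragraph{Sparse Elemental Jacobians.}
The algorithms remain correct for sparse elementals, and a Jacobian obtained cheaply by compression can be moved into the wiring. The lower bounds, however, use rank-one perturbations that need not respect a known sparsity pattern. A characterization for sparse elementals would have to combine the widths of this paper with the degeneracy bounds of \cite{MR26}.

\end{document}
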